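# ReLU Neural Operators Beyond the Curse of Parametric Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that standard ReLU neural operators, regarded as maps between function spaces, escape the curse of parametric complexity. For finite-dimensional ReLU architectures, approximating a general Lipschitz operator within $\varepsilon$ requires a number of parameters exponential in a power of $1/\varepsilon$. Algebraic rates were known only with non-standard activations or architectures. It is proved by construction that kernel integral operators in dimension $d\ge2$, and attention operators in every dimension, approximate all Lipschitz operators from a Hölder ball of order $s$ into any Hölder ball with $\mathcal O(n)$ parameters and uniform error $\mathcal O(n^{-s/d})$. The width is fixed, and only one bias depends on the target. The result extends to continuous operators on arbitrary compact sets of continuous functions, with the depth controlled by metric entropy and equicontinuity. The proof uses a hidden channel as an activation function, which reproduces the nested networks of Shen, Yang, and Zhang inside an ordinary neural operator. Finally, for ReLU Fourier neural operators with $n$ nonzero parameters, the optimal error for Lipschitz self-maps of the Hölder ball is shown to be of exact order $n^{-s/d}$.

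## 1 Introduction

In this paper, we ask how many parameters a ReLU neural operator needs to approximate an operator about which only Lipschitz continuity is known. Lanthaler and Stuart [11], extending [9], proved a lower bound $\exp(c\varepsilon^{-\gamma})$ for accuracy $\varepsilon$ and named it the *curse of parametric complexity*. Schwab, Stein, and Zech [17] obtained algebraic rates by inserting super-expressive activations or a non-standard network between an encoder and a decoder. Accordingly, the survey [7] describes the curse as unavoidable for frameworks such as DeepONet, PCA-Net, and the Fourier neural operator (FNO) when standard networks are used.

The lower bounds leave out the basic model of the subject, however. A neural operator in the sense of [8] acts on functions through integrals, and its parameters are defined without reference to a grid. The argument of [11] needs a finite ReLU network, so it reaches the FNO only after discretization. It then shows that either the size or the grid is exponentially large. This leaves open whether the curse holds for the neural operators themselves.

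We prove that it does not. The key idea comes from the nested networks (NestNets) of Shen, Yang, and Zhang [18]. There, a sub-network serves as an activation function, so its parameters are counted once however often it is evaluated. Each level of nesting multiplies the number of bits that can be extracted from one weight, while it only adds to the size.

A neural operator contains this mechanism already. A hidden channel is a function $g$ of the spatial variable. However many layers were spent on $g$, a bounded number of further layers can evaluate it at the values of another channel. In particular, passing from $g$ to $g\circ g$ has bounded cost, so the depth of a neural operator can serve as the height of a NestNet. Table 1 compares the resulting bounds with earlier ones.

**Table 1.** Parameters needed for accuracy $\varepsilon$ on general Lipschitz operators. In the last two rows, the inputs range over a Hölder ball of order $s$ in $d$ variables.

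| architecture | #parameters | error | reference |
|---|---|---|---|
| ReLU DeepONet, PCA-Net | at least $\exp(c\varepsilon^{-\gamma})$ | uniform | [11] |
| ReLU FNO on a grid | size or grid at least $\exp(c\varepsilon^{-\gamma})$ | uniform | [11] |
| encoder, non-standard network, decoder | algebraic | mean square | [17] |
| ReLU kernel ($d\ge2$) or attention ($d\ge1$) operator | $\mathcal O(\varepsilon^{-d/s})$, all entries counted | uniform | Corollary 2.2 |
| ReLU FNO | $\Theta(\varepsilon^{-d/s})$, nonzero entries counted | uniform | Theorem 2.3 |

We make two contributions. First, for kernel and attention operators, we bound the number of parameters in terms of the *logarithm* of the covering number of the input set. Second, we determine the sharp rate for the FNO. These results concern real parameters and exact integrals. They do not give small memory or small grids, which are ruled out by [10, 11].

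Section 2 states the theorems, outlines the proofs, and reviews earlier work. Section 3 lists the questions that remain. Complete proofs are in the appendix.

## 2 Main results and related work

We begin with the architectures and the theorems, then describe the construction and its relation to the literature.

### 2.1 Main results

Let $D=[0,1]^d$ and $\sigma(t)=\max\{0,t\}$, and let $\|\cdot\|$ be the supremum norm. Following [8], a *ReLU neural operator* $\Psi$ of width $w$ and depth $L$ is given by
$$
v_0(x)=P(u(x),x),\qquad v_\ell=\sigma\big(W_\ell v_{\ell-1}+b_\ell+\mathcal K_\ell v_{\ell-1}\big),\qquad \Psi(u)(x)=Q(v_L(x)).\tag{1}
$$
Here $v_\ell\in C(D;\mathbb R^w)$, the maps $P,Q$ are affine, $W_\ell\in\mathbb R^{w\times w}$, and $b_\ell\in\mathbb R^w$. We first consider two choices of the nonlocal term.

- **Kernel type** [8]. With a ReLU network $\kappa:\mathbb R^{2d}\to\mathbb R^{w\times w}$ having three hidden layers of width $w$,
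$$(\mathcal Kv)(x)=\int_D\kappa(x,y)v(y)\,dy.$$
- **Attention type** [2, 8]. With matrices $M_1,M_2,M_3\in\mathbb R^{w\times w}$,
$$(\mathcal Kv)(x)=\frac{\int_D e^{M_1v(x)\cdot M_2v(y)}\,M_3v(y)\,dy}{\int_D e^{M_1v(x)\cdot M_2v(y)}\,dy}.$$

For fixed $d$ and $w$, both types have $\mathcal O(L)$ parameters, including all zero entries and all weights of the kernel networks.

For an operator $G$ on a set $\mathcal X\subset C(D)$, write
$$\omega_G(r)=\sup\{\|G(u)-G(u')\|:\ u,u'\in\mathcal X,\ \|u-u'\|\le r\}.$$

**Theorem 2.1.** *Consider the kernel type with $d\ge2$ or the attention type with $d\ge1$. Let $\mathcal X,\mathcal Y\subset C(D)$ be compact sets of functions bounded by $1$, and let $\varepsilon\in(0,\frac12]$. Suppose that $\mathcal X$ contains an $\varepsilon$-net with $N$ elements, and that the integer $p\ge1$ satisfies*
$$|f(x)-f(y)|\le\varepsilon\quad\text{whenever } f\in\mathcal X\cup\mathcal Y\text{ and } |x-y|_\infty\le2^{-p}.\tag{2}$$
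*Then there is a ReLU neural operator $\Psi_\theta$ of width at most $C_d$ and depth at most*
$$C_d\big(\log_2N+p+\log_2\log_2(2/\varepsilon)\big),$$
*with all parameters fixed except one bias $\theta\in[0,1]$, that has the following property. For every continuous $G:\mathcal X\to\mathcal Y$ there is a $\theta$ such that*
$$\sup_{u\in\mathcal X}\|\Psi_\theta(u)-G(u)\|\le\omega_G(8\varepsilon)+3\varepsilon.$$
*The constant $C_d$ depends only on $d$.*

Suitable $N$ and $p$ always exist by compactness, and they are explicit for Hölder balls. For $s>0$, write $s=r+\beta$ with an integer $r\ge0$ and $0<\beta\le1$. Let $\mathcal B^s(D)$ consist of the functions whose derivatives of order at most $r$ are bounded by $1$ and whose derivatives of order $r$ have $\beta$-Hölder constant at most $1$.

**Corollary 2.2.** *Let $s,s'>0$, and take either architecture of Theorem 2.1. There is a constant $C=C(d,s,s')$ such that the following holds for every integer $n\ge1$. If $G:\mathcal B^s(D)\to\mathcal B^{s'}(D)$ satisfies $\omega_G(r)\le\lambda r^\alpha$ with $0<\alpha\le1$, then some ReLU neural operator $\Psi$ with at most $Cn$ parameters satisfies*
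$$\sup_{u\in\mathcal B^s(D)}\|\Psi(u)-G(u)\|\le C(1+\lambda)\,n^{-\alpha s/d}.$$

Constant outputs are allowed, so the corollary covers Lipschitz functionals, for which the curse is usually proved.

The FNO [12, 6] is defined on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. It has the form (1), with $P$ depending only on $u(x)$ and with
$$
(\mathcal K_\ell v)(x)=\sum_{k\in\mathbb Z^d}R_{\ell,k}\,\widehat v(k)\,e^{2\pi ik\cdot x},\qquad b_\ell(x)=\sum_{k\in\mathbb Z^d}\widehat b_{\ell,k}\,e^{2\pi ik\cdot x}.
$$
Both sums are finite and conjugate symmetric. As for the networks in [11], the *size* counts nonzero entries, here those of $P,Q,W_\ell,R_{\ell,k}$, and $\widehat b_{\ell,k}$.

**Theorem 2.3.** *Let $d\ge1$, $s>0$, and $\mathcal B=\mathcal B^s(\mathbb T^d)$. There are constants $c,C>0$, depending only on $d$ and $s$, such that for every integer $n\ge1$,*
$$
c\,n^{-s/d}\le\sup_G\ \inf_\Psi\ \sup_{u\in\mathcal B}\|\Psi(u)-G(u)\|\le C\,n^{-s/d}.
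$$
*Here $G$ ranges over the $1$-Lipschitz maps $\mathcal B\to\mathcal B$, and $\Psi$ ranges over the ReLU FNOs of size at most $n$. The lower bound already holds for a translation.*

Thus no operator in this class has a worse rate than a translation. The upper bound uses a few very high frequencies, so it is essential in Theorem 2.3 that zero entries are not counted. Theorem 2.1 needs no such convention.

### 2.2 Sketch of proving Theorem 2.1

We write a table of inputs and outputs across the spatial domain and search all of its entries at once. There are three steps.

1. **Use a channel as an activation function.** Suppose the channels $g$ and $a$ depend only on $x_1$. A kernel layer moves $g$ to the second coordinate, and then
$$g(a(x_1))\approx\frac1{2\eta}\int_0^1\mathbb 1_{\{|x_2-a(x_1)|\le\eta\}}\,g(x_2)\,dx_2.$$
The integrand is computed pointwise, and the integral is another kernel layer. Attention can perform the same evaluation without a second coordinate.

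2. **Nest this operation.** Starting from the tent map and replacing $g$ by $g\circ g$ a total of $m$ times gives a NestNet of height about $m$ that shifts $2^m$ digits of its argument. With $\mathcal O(m)$ layers we can therefore distribute exponentially many digits of one number $\theta$ over $D$.

3. **Search in parallel.** Divide $D$ into at least $N$ cubes. In the $j$-th cube, write a net element $u_j$ and its image $G(u_j)$. With $\mathcal O(\log N)$ layers, copy the input $u$ into every cube. Add a penalty to $G(u_j)$ if $u$ is far from $u_j$, and take the minimum over the cubes by repeated folding.

For Theorem 2.3, the table is stored in the frequencies instead. The lower bound holds because an FNO of size $n$ passes at most $2n$ real numbers between different points of the torus.

### 2.3 Related work

We compare rates first and then identify the origins of the techniques.

#### Discussion from an approximation perspective

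Neural operators are known to be universal [2, 4, 6, 8]. Exponential lower bounds for operator classes defined by regularity appear in [9, 11] and were extended to multi-task learning in [22]. Algebraic rates with standard networks have required further structure, such as holomorphy, a numerical scheme that can be emulated, or a variation norm; see [7, 23].

The closest earlier result is [17], which also draws on [18]. It places a NestNet or a super-expressive network between a linear encoder and decoder and bounds the mean-square error. Here the architecture and activation are left unchanged, and the error is uniform. Directly applying the uniform bound of [18] to an encoded input would not suffice, since its size constant is exponential in the encoding dimension.

Lanthaler [10] showed that, for any activation, exponentially many *bits* are needed to encode approximants of Lipschitz functionals. This is consistent with our results, in which the weights have unrestricted precision and magnitude and the frequencies are unrestricted.

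#### Discussion from a parameter-sharing perspective

A NestNet shares parameters by repeating sub-networks, while a neural operator shares them across space. Proposition A.2 converts the second kind of sharing into the first. Lemma C.2 is a version of the nested bit extraction of [18], which builds on [1], expressed through the iterated tent map of [21]. Its discrete analogue is pointer doubling, which has been used in transformers [16].

#### Connection to other constructions

Storing a target in very few parameters follows [20]. We remove an exceptional region by the median argument of [13], and the final minimum is modeled on McShane's extension formula [14]. The upper bound in Theorem 2.3 uses dense windings of a torus, as do [19, 24]. Its lower bound adapts the Borsuk–Ulam argument for nonlinear widths [3].

## 3 Conclusion

Kernel, attention, and Fourier neural operators with ReLU activation approximate general Lipschitz operators with algebraically many parameters. For these models, an exponential lower bound must also charge for some other resource, such as precision, resolution, or frequency.

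Three questions remain. We have not proved that the rate in Corollary 2.2 is optimal. We have not treated the kernel type for $d=1$. We also do not know whether the curse holds for the continuum FNO with unrestricted weights when every multiplier below the largest frequency is counted.

## References

[1] P. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10, 1998.

[2] E. Calvello, N. Kovachki, M. Levine, and A. Stuart. Continuum attention for neural operators. arXiv:2406.06486.

[3] R. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.*, 63, 1989.

[4] T. Furuya, D. Mis, I. Dokmanić, M. de Hoop, and M. Lassas. Function graph transformers universally approximate operators between function spaces. arXiv:2605.17968.

[5] A. Kolmogorov and V. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14, 1959.

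[6] N. Kovachki, S. Lanthaler, and S. Mishra. On universal approximation and error bounds for Fourier neural operators. *JMLR*, 22, 2021.

[7] N. Kovachki, S. Lanthaler, and A. Stuart. Operator learning: Algorithms and analysis. arXiv:2402.15715.

[8] N. Kovachki et al. Neural operator: Learning maps between function spaces with applications to PDEs. *JMLR*, 24, 2023.

[9] S. Lanthaler. Operator learning with PCA-Net: Upper and lower complexity bounds. *JMLR*, 24, 2023.

[10] S. Lanthaler. Operator learning of Lipschitz operators: An information-theoretic perspective. arXiv:2406.18794.

[11] S. Lanthaler and A. Stuart. The parametric complexity of operator learning. arXiv:2306.15924.

[12] Z. Li et al. Fourier neural operator for parametric partial differential equations. *ICLR*, 2021.

[13] J. Lu, Z. Shen, H. Yang, and S. Zhang. Deep network approximation for smooth functions. *SIAM J. Math. Anal.*, 53, 2021.

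[14] E. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.*, 40, 1934.

[15] S. Nikol'skii. *Approximation of Functions of Several Variables and Imbedding Theorems*. Springer, 1975.

[16] C. Sanford, D. Hsu, and M. Telgarsky. Transformers, parallel computation, and logarithmic depth. *ICML*, 2024.

[17] C. Schwab, A. Stein, and J. Zech. Deep operator network approximation rates for Lipschitz operators. arXiv:2307.09835.

[18] Z. Shen, H. Yang, and S. Zhang. Neural network architecture beyond width and depth. *NeurIPS*, 2022. arXiv:2205.09459.

[19] Z. Shen, H. Yang, and S. Zhang. Deep network approximation: Achieving arbitrary accuracy with fixed number of neurons. *JMLR*, 23, 2022.

[20] Z. Shen, H. Yang, and S. Zhang. Deep network approximation in terms of intrinsic parameters. *ICML*, 2022.

[21] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

[22] A. Weihs and H. Schaeffer. Multiple neural operators achieve near-optimal rates for multi-task learning. arXiv:2605.22724.

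[23] J.-Q. Yang and L. Shi. Variation spaces for encoder–decoder neural operators: Approximation and generalization. arXiv:2606.01244.

[24] D. Yarotsky. Elementary superexpressive activations. *ICML*, 2021.

## A Proof of main theorem

We deduce Theorem 2.1 from an auxiliary theorem about programs that act on functions.

### A.1 Notations

In Appendices A–D, the constants in $\mathcal O(\cdot)$ depend only on $d$.

- The standard basis of $\mathbb R^d$ is $e_1,\dots,e_d$, and $\mathbf 1=(1,\dots,1)$.
- We write $\operatorname{clip}(t)=\sigma(t)-\sigma(t-1)$. The tent map on $[0,1]$ is $\Lambda(t)=1-|2t-1|$, and $\Lambda^k$ is its $k$-th iterate. These maps act on vectors coordinatewise.
- A dyadic cube of level $m$ is a closed subcube of $D$ with side $2^{-m}$ and vertices in $2^{-m}\mathbb Z^d$.
- A map $A:D\to D$ is *simple* if a one-hidden-layer ReLU network of width at most $4d$ realizes it on $D$. On $[0,1]$, the identity needs one neuron, while $\Lambda$ and $t\mapsto\operatorname{clip}(at+b)$ need two each. This shows that every map used in a pull-back below is simple.

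A *state* is a finite tuple $v$ of *registers* $v_i\in C(D)$. An *instruction* overwrites one register by one of the following functions.

- **Pointwise:** $x\mapsto\ell(v(x),x)$ or $x\mapsto\sigma(\ell(v(x),x))$, where $\ell$ is affine.
- **Pull-back:** $v_i\circ A$, where $A$ is simple.
- **Call:** for registers $g$ and $a$, the function
$$g[a]:\ x\mapsto g\big(\operatorname{clip}(a(x_1e_1))\,e_1\big).$$

If $g$ and $a$ depend only on $x_1$ and $0\le a\le1$, then $g[a]$ is their composition as univariate functions. Every instruction is a continuous map on states in the supremum norm.

A *program* of length $L$ is a sequence of $L$ instructions. The absolute value, the minimum or maximum of two registers, and the median of three each take $\mathcal O(1)$ pointwise instructions.

### A.2 Detailed proof of Theorem 2.1

The following two statements are proved in Appendices B and D, respectively.

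**Theorem A.1.** *Let $d\ge1$, and let $\mathcal X,\mathcal Y,\varepsilon,N,p$ be as in Theorem 2.1. There is a program with $\mathcal O(1)$ registers and length $\mathcal O(\log_2N+p+\log_2\log_2(2/\varepsilon))$ with the following property. Let $\Phi_\theta(u)$ be its output register when it starts from $(u,\theta,0,\dots,0)$, where $\theta$ is constant. For every continuous $G:\mathcal X\to\mathcal Y$ there is $\theta\in[0,1]$ such that*
$$\sup_{u\in\mathcal X}\|\Phi_\theta(u)-G(u)\|\le\omega_G(8\varepsilon)+2\varepsilon.$$

**Proposition A.2.** *Take either architecture of Theorem 2.1, with vector-valued input and output. On any compact set of states, a program with $r$ registers and length $L$ can be approximated uniformly, to any accuracy, by a neural operator of width $\mathcal O(r)$ and depth $\mathcal O(L)$. The map $P$ can be chosen so that each input register enters exactly one channel, with coefficient $1$.*

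*Proof of Theorem 2.1.* Apply Proposition A.2, with accuracy $\varepsilon$, to the program of Theorem A.1 and the compact set
$$\{(u,\theta,0,\dots,0):u\in\mathcal X,\ \theta\in[0,1]\}.$$
Neither the program nor this set depends on $G$. The constant input $\theta$ becomes one bias of $P$. Adding the two errors proves the theorem. ∎

*Proof of Corollary 2.2.* Take $\varepsilon=\frac12n^{-s/d}$. By [5], $\mathcal B^s(D)$ contains an $\varepsilon$-net with $\log_2N\le C\varepsilon^{-d/s}$. Functions in both balls are uniformly Hölder continuous of order $\min\{s,s',1\}$, so (2) holds with $p\le C\log(2n)$. Theorem 2.1 gives fixed width, depth at most a constant times $n$, and error at most $\lambda(8\varepsilon)^\alpha+3\varepsilon$. ∎

## B Proof of auxiliary theorem

### B.1 Key ideas of proving Theorem A.1

The two tables in the proof vary on a scale of about $2^{-p}/N$. The next proposition, proved in Appendix C, produces them at a cost logarithmic in the reciprocal of this scale. Its estimate is local, so the tables may jump between entries, provided that each entry has a margin around it.

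**Proposition B.1.** *For integers $m,q\ge1$, there is a program with $\mathcal O(1)$ registers and length $\mathcal O(m+q)$ that turns a constant $\theta\in[0,1]$ into a function $F_\theta$ with $\|F_\theta\|\le1$ and has the following property. For every function $f:D\to[-1,1]$ there is a $\theta$ such that, for all $x\in D$,*
$$|F_\theta(x)-f(x)|\le2^{1-2^q}+\sup\{|f(y)-f(x)|:\ y\in D,\ |y-x|_\infty\le2^{1-m}\}.$$

### B.2 Detailed proof of Theorem A.1

**Step 1: Lay out the tables.** Let $h=\max\{1,\lceil\log_2N\rceil\}$, and let $D_j$ be the dyadic cubes of level $h$. The map $\tau=\Lambda^h$ sends each $D_j$ affinely onto $D$. Its inverse branch $\pi_j:D\to D_j$ scales by $2^{-h}$ and may reflect coordinates. Assign a net element $u_j\in\mathcal X$ to each cube, using every net element at least once.

Define
$$\rho(z)=\operatorname{clip}(5z-2\cdot\mathbf 1),\qquad \iota(x)=(x+2\cdot\mathbf 1)/5.$$
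Then $\rho\circ\iota$ is the identity and $\iota(D)=[\frac25,\frac35]^d$. On $D_j$, set
$$U=u_j\circ\rho\circ\tau,\qquad V=G(u_j)\circ\rho\circ\tau,$$
choosing any one of the adjacent cubes on common faces.

**Step 2: Generate the tables.** Apply Proposition B.1 with $m=h+p+4$ and $q=\lceil\log_2\log_2(2/\varepsilon)\rceil$. This gives registers $\widetilde U$ and $\widetilde V$, both bounded by $1$. The constant that encodes $U$ is independent of $G$ and is written into the program. The constant that encodes $V$ is the input $\theta$.

Let $z\in[\frac15,\frac45]^d$. Every point within $2^{1-m}$ of $\pi_j(z)$ has the form $\pi_j(z')$, where $z'$ is interior to $D$ and $|z'-z|_\infty\le2^{-p-3}$. Since $\rho$ is $5$-Lipschitz, (2) applies to $\rho(z)$ and $\rho(z')$. Together with $2^{1-2^q}\le\varepsilon$, this yields
$$
|\widetilde U(\pi_jz)-u_j(\rho z)|\le2\varepsilon,\qquad |\widetilde V(\pi_jz)-G(u_j)(\rho z)|\le2\varepsilon.\tag{3}
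$$

**Step 3: Compute all distances.** With $h+1$ pull-backs, form $u\circ\rho\circ\tau$, and set
$$R_0=|u\circ\rho\circ\tau-\widetilde U|.$$
Starting from $R=R_0$, perform the update
$$R(x)\leftarrow\max_\pm R\big(\operatorname{clip}(x\pm\tfrac15 2^{-h-r}e_i)\big)$$
once for each $1\le i\le d$ and $1\le r\le p$.

Let $\Gamma=\{\sum_{r=1}^p\pm2^{-r}\}^d$. Its points are those whose coordinates are odd multiples of $2^{-p}$ in $(-1,1)$. Starting from $\pi_j\iota x$, all partial sums of the shifts stay in $\pi_j([\frac15,\frac45]^d)$, so no clipping occurs in the updates. Reflections only change signs. Hence
$$R(\pi_j\iota x)=\max_{\gamma\in\Gamma}R_0\big(\pi_j(\iota x+\gamma/5)\big).$$
By (3), this differs by at most $2\varepsilon$ from
$$\max_{\gamma\in\Gamma}|u-u_j|\big(\operatorname{clip}(x+\gamma)\big).$$
The points $\operatorname{clip}(x+\gamma)$ form a $2^{-p}$-net of $D$. Applying (2) to $u$ and $u_j$, we obtain
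$$
\|u-u_j\|-4\varepsilon\le R(\pi_j\iota x)\le\|u-u_j\|+2\varepsilon\tag{4}
$$
for all $u\in\mathcal X$, all $j$, and all $x\in D$.

**Step 4: Take the minimum.** Set
$$Y_0=\widetilde V+3\varepsilon^{-1}\sigma(R-3\varepsilon).$$
Starting from $Y=Y_0$, repeat the following update $h$ times for each coordinate $i$:
$$Y(x)\leftarrow\min\big\{Y(\dots,x_i/2,\dots),\ Y(\dots,1-x_i/2,\dots)\big\}.$$
The result at $z$ is the minimum of $Y_0$ over $\tau^{-1}(z)=\{\pi_jz\}_j$. A final pull-back by $\iota$ gives
$$\Phi_\theta(u)(x)=\min_jY_0(\pi_j\iota x).$$

**Step 5: Estimate the error.** Fix $u\in\mathcal X$ and $x\in D$. For some $j$ we have $\|u-u_j\|\le\varepsilon$. By (4), the penalty vanishes for this $j$, and (3) gives
$$\Phi_\theta(u)(x)\le G(u_j)(x)+2\varepsilon\le G(u)(x)+\omega_G(\varepsilon)+2\varepsilon.$$

For the reverse inequality, consider any $j$. If $\|u-u_j\|\le8\varepsilon$, then
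$$Y_0(\pi_j\iota x)\ge G(u_j)(x)-2\varepsilon\ge G(u)(x)-\omega_G(8\varepsilon)-2\varepsilon.$$
Otherwise (4) gives $R(\pi_j\iota x)\ge4\varepsilon$, and so $Y_0(\pi_j\iota x)\ge-1+3>G(u)(x)$. This proves the error bound.

The program uses $\mathcal O(1)$ registers and has length $\mathcal O(h+p+q)$, as required. ∎

## C Proof of Proposition B.1

We store all values of the table in one orbit of the tent map and read that orbit with nested calls.

### C.1 Lemmas for proving Proposition B.1

**Lemma C.1.** *For every $k\ge1$ and $y_0,\dots,y_{M-1}\in[0,1]$, there is $\theta\in[0,1]$ with $|\Lambda^{kj}(\theta)-y_j|\le2^{-k}$ for all $j$.*

*Proof.* The map $\Lambda^k$ sends every dyadic interval of level $k$ onto $[0,1]$. Set $\theta_{M-1}=y_{M-1}$. Going backwards, choose $\theta_j$ in such an interval containing $y_j$, with $\Lambda^k(\theta_j)=\theta_{j+1}$. Take $\theta=\theta_0$. ∎

Digits can be read exactly on the sets
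$$E_m=\{t\in[0,1]:\operatorname{dist}(t,2^{-m}\mathbb Z)\ge2^{-m}/6\}.$$
Put $H_n(t)=\operatorname{clip}\big(\frac12+3\cdot2^n(t-\frac12)\big)$. If $1\le m\le n$ and $t\in E_m$, then $\Lambda(t)\in E_{m-1}$ and $H_n(t)=\mathbb 1_{\{t>1/2\}}$. Also, $\Lambda$ maps each half of $[0,1]$ affinely onto $[0,1]$. Induction therefore gives the following fact.

**(∗)** If $m\le n$ and $t\in E_m$, then the numbers $H_n(\Lambda^rt)$, $0\le r<m$, are bits. They determine, and are determined by, the dyadic interval of level $m$ containing $t$.

**Lemma C.2.** *Let $n,q\ge1$ and $k=2^q$. There are a bijection $J$ from the dyadic intervals of level $n$ to $\{0,\dots,2^n-1\}$ and a program, with $\mathcal O(1)$ registers and length $\mathcal O(n+q)$, that turns any constant $\theta\in[0,1]$ into a register $a$ satisfying $0\le a\le1$ and*
$$a(x)=\Lambda^{kJ(I)}(\theta)\quad\text{whenever }x_1\in I\cap E_n.$$

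*Proof.* Set $g=\Lambda(x_1)$ and perform $g\leftarrow g[g]$ a total of $q$ times, so that $g=\Lambda^k(x_1)$. Set $a=\theta$ and $t=x_1$. For $r=0,\dots,n-1$, perform in order
$$
b\leftarrow H_n(t),\qquad a\leftarrow\min\{a,1-b\}+\min\{g[a],b\},\qquad g\leftarrow g[g],\qquad t\leftarrow\Lambda(t).
$$
These four registers depend only on $x_1$ and take values in $[0,1]$.

At the start of round $r$, we have $g=\Lambda^{k2^r}(x_1)$. For $x_1\in E_n$, the value of $b$ in this round is a bit $b_r$. The round leaves $a$ unchanged if $b_r=0$ and applies $\Lambda^{k2^r}$ to it if $b_r=1$. The claim follows with $J=\sum_rb_r2^r$, which is a bijection by (∗). ∎

The last lemma removes the region where digits are not exact.

**Lemma C.3.** *For every $m\ge1$, there is a program of length $\mathcal O(1)$ that turns a register $T$ into a register $F$ with the following property. For each $x\in D$, the value $F(x)$ lies in the convex hull of*
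$$\{T(y):\ y\in E_m^d,\ |y-x|_\infty\le\tfrac23\,2^{-m}\}.$$

*Proof.* Let $\eta=2^{-m}/3$. For $\nu=0,1,2$, let $S_{i,\nu}:D\to D$ replace $x_i$ by $(1-2\eta)x_i+\nu\eta$. This changes $x_i$ by at most $2\eta$. The difference of any two of the three new values has distance $\eta$ from $3\eta\mathbb Z$. Hence at most one value has distance less than $\eta/2$ from $3\eta\mathbb Z$, and at least two lie in $E_m$.

Set $T_0=T$, let $T_i$ be the median of the three functions $T_{i-1}\circ S_{i,\nu}$, and put $F=T_d$. A median of three numbers lies between any two of them. By induction on $i$, if $x_{i+1},\dots,x_d\in E_m$, then $T_i(x)$ is a convex combination of values $T(y)$ with $y\in E_m^d$, where $y$ differs from $x$ only in the first $i$ coordinates and by at most $2\eta$ in each. The case $i=d$ is the claim. ∎

### C.2 Detailed proof of Proposition B.1

Let $n=dm$ and $k=2^q$, and take $a$ and $J$ from Lemma C.2. For $2\le i\le d$, let $B_i$ be the simple map that makes the simultaneous replacements
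$$x_1\mapsto\frac{x_1+H_n(x_i)}2,\qquad x_i\mapsto\Lambda(x_i).$$
Put $Z=B_d^m\circ\dots\circ B_2^m$, which is the identity if $d=1$. The register $T=2\,a\circ Z-1$ is obtained with $\mathcal O(m)$ further instructions.

Let $x\in E_m^d$. By (∗), each application of a map $B_i$ prepends one exact bit to the binary expansion of the first coordinate. It thus sends a first coordinate in $E_r$ to one in $E_{r+1}$, so $Z(x)_1\in E_n$. The first $n$ binary digits of $Z(x)_1$ consist of the bits (∗) of $x_2,\dots,x_d$ and the first $m$ binary digits of $x_1$.

Consequently, the level-$n$ interval containing $Z(x)_1$ corresponds bijectively to the level-$m$ cube containing $x$. Label each cube by the value of $J$ on its interval, and let $c_j$ be the center of cube $j$. Apply Lemma C.1 with $y_j=(1+f(c_j))/2$. For the resulting $\theta$,
$$|T(x)-f(c_j)|\le2^{1-k}\quad\text{whenever $x\in E_m^d$ lies in cube $j$.}$$

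Now apply Lemma C.3 to $T$ to obtain $F_\theta$. Since $\|T\|\le1$, we have $\|F_\theta\|\le1$. The centers that contribute to $F_\theta(x)$ lie within $(\frac23+\frac12)2^{-m}\le2^{1-m}$ of $x$, which gives the stated estimate. ∎

## D Proof of Proposition A.2

We show that each pull-back and each call is a limit of a bounded number of layers.

### D.1 Lemmas for proving Proposition A.2

A *native step* is a pointwise instruction or the replacement of one register by a scalar nonlocal term. For the kernel type, this term is $\int_D\kappa(x,y)v_i(y)\,dy$, where $\kappa$ is a ReLU network with at most three hidden layers of width $\mathcal O(1)$. For the attention type, it is an attention term with queries and keys in $\mathbb R^{d+1}$ and scalar values, all affine in the registers and the position. Native steps are continuous maps on states.

One layer of the form (1) performs any native step. To see this, store each register as the difference of two channels, and keep $x_1,\dots,x_d,1$ in further channels. The identity $t=\sigma(t)-\sigma(-t)$ carries signed values through the activation. Initially, a register $v_i$ is stored as $(v_i,0)$.

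We say that a continuous map on states has *cost* $L$ if, on every compact set, it is a uniform limit of compositions of at most $L$ native steps. We allow $\mathcal O(1)$ scratch registers, which are reset to zero after use.

**Lemma D.1.** *If $T_1,T_2$ have costs $L_1,L_2$, then $T_2\circ T_1$ has cost $L_1+L_2$. A continuous map that is, on every compact set, a uniform limit of maps of cost $L$ also has cost $L$.*

*Proof.* The second assertion is the triangle inequality. For the first, fix a compact set $S$ and $\eta>0$. Choose a composition $T_2'$ of native steps within $\eta$ of $T_2$ on the compact set $T_1(S)$. By continuity and compactness, there is $\eta'>0$ such that $\|T_2'v-T_2'v'\|\le\eta$ whenever $v\in T_1(S)$ and $\|v-v'\|\le\eta'$. Choose a composition $T_1'$ within $\eta'$ of $T_1$ on $S$. Then $T_2'\circ T_1'$ is within $2\eta$ of $T_2\circ T_1$ on $S$. ∎

In the next two proofs we fix a compact set of states. By the Arzelà–Ascoli theorem, its registers have a common bound $B$ and a common modulus of continuity $\omega$ with respect to $|\cdot|_\infty$.

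**Lemma D.2.** *For the kernel type with $d\ge2$, pull-backs and calls have cost $\mathcal O(1)$.*

*Proof.* Let $A$ be simple and $0<\eta<\frac12$. Put $A_\eta=\eta\mathbf 1+(1-2\eta)A$ and
$$\kappa(x,y)=c_\eta\,\sigma\big(\eta-|y-A_\eta(x)|_1\big),\qquad c_\eta^{-1}=\int_{\mathbb R^d}\sigma(\eta-|y|_1)\,dy.$$
This is a ReLU network with three hidden layers of width $\mathcal O(1)$. For each $x$, it is a probability density supported in $D$ within distance $2\eta$ of $A(x)$. The corresponding step differs from the pull-back by at most $\omega(2\eta)$. Hence pull-backs have cost $1$.

In the same way, the kernels $\eta^{-2}\sigma\big(\eta-|y_1-\eta-(1-2\eta)x_1|\big)$ show that the averaging map
$$(\mathcal Az)(x)=\int_{[0,1]^{d-1}}z(x_1,y_2,\dots,y_d)\,dy_2\cdots dy_d$$
has cost $1$.

For a call $g[a]$, use pull-backs and pointwise steps to form
$$
\widehat g(x)=g(x_2e_1),\qquad \widehat a(x)=\eta+(1-2\eta)\operatorname{clip}(a(x_1e_1)),
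$$
$$
\mu=\eta^{-2}\sigma(\eta-|x_2-\widehat a|),\qquad z=\max\{-\mu,\min\{\mu,\widehat g\}\}.
$$
We have $z=0$ where $|x_2-\widehat a|\ge\eta$, and $z=\widehat g$ where $|x_2-\widehat a|\le\eta-B\eta^2$. For fixed $x_1$, the remaining values of $x_2$ have measure at most $2B\eta^2$, and $|z-\widehat g|\le B$ there. Since $[\widehat a-\eta,\widehat a+\eta]\subset[0,1]$,
$$\big\|(2\eta)^{-1}\mathcal Az-g[a]\big\|\le B^2\eta+\omega(2\eta).$$
Let $\eta\to0$ and apply Lemma D.1. ∎

**Lemma D.3.** *For the attention type with $d\ge1$, pull-backs and calls have cost $\mathcal O(1)$.*

*Proof.* We first produce the register $|x|_2^2$. Attention with key $y_1$ and value $y_1$ applies the function
$$\psi(t)=\int_0^1ye^{ty}\,dy\Big/\int_0^1e^{ty}\,dy$$
to a scalar query. This function is smooth, bounded, and nonconstant, so $\psi''(t_0)\ne0$ for some $t_0$. As $\eta\to0$,
$$\frac{\psi(t_0+\eta x_i)+\psi(t_0-\eta x_i)-2\psi(t_0)}{\eta^2\psi''(t_0)}\longrightarrow x_i^2$$
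uniformly on $D$. Thus writing $|x|_2^2$ into a register has cost $\mathcal O(1)$.

Suppose that $d$ registers hold a map $A:D\to D$. Take the query $\beta(2A(x),-1)$, the key $(y,|y|_2^2)$, and the value $g(y)$. The attention weights are proportional to $e^{-\beta|y-A(x)|_2^2}$. Their total mass outside the ball of radius $r$ about $A(x)$ is at most $c_r^{-1}e^{-3\beta r^2/4}$, where
$$c_r=\min_{z\in D}\operatorname{vol}\{y\in D:|y-z|_2\le r/2\}>0.$$
The output therefore differs from $g\circ A$ by at most $\omega(r)+2Bc_r^{-1}e^{-3\beta r^2/4}$. Letting $\beta\to\infty$ and then $r\to0$ makes this error arbitrarily small, uniformly in $A$.

For a pull-back, compute the simple map $A$ by pointwise steps. For a call, compute $A(x)=\operatorname{clip}(a(x_1e_1))e_1$ by a pull-back and pointwise steps. Lemma D.1 completes the proof. ∎

### D.2 Detailed proof of Proposition A.2

By Lemmas D.2 and D.3, every instruction has cost $\mathcal O(1)$, and the scratch registers can be reused. By Lemma D.1, a program of length $L$ has cost $\mathcal O(L)$. Each native step is one layer of width $\mathcal O(r)$, and the initial storage $(v_i,0)$ gives the stated form of $P$. ∎

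## E Proof of Theorem 2.3

Registers now belong to $C(\mathbb T^d)$, and $\langle f,g\rangle=\int_{\mathbb T^d}fg$. A *wave* is the constant $1$ or one of the functions $\cos(2\pi k\cdot x)$ and $\sin(2\pi k\cdot x)$ with $k\in\mathbb Z^d\setminus\{0\}$. Let $\Pi_k$ be the orthogonal projection onto the span of the latter two.

In this appendix, a native step overwrites a register by one of the following: an affine function of the registers, the ReLU of such a function, a wave, a mean $\langle v_i,1\rangle$, or a projection $\Pi_kv_i$. With $\mathcal O(1)$ registers, each step is one FNO layer with $\mathcal O(1)$ nonzero entries, independently of $k$. Cost is defined as before, and Lemma D.1 holds with the same proof.

### E.1 Lemmas for proving Theorem 2.3

**Lemma E.1.** *Let $\varphi$ be a wave and $z_0>0$. For registers $v,v'$, put $b=\langle v,1\rangle$ and $b'=\langle v',1\rangle$. Writing any of*
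$$\langle v,\varphi\rangle,\qquad b\,\varphi,\qquad 1/\max\{b,z_0\},\qquad bb'$$
*into a register has cost bounded by an absolute constant.*

*Proof.* The first two operations are native if $\varphi=1$. Otherwise let $k$ be the frequency of $\varphi$, and put $\chi=\mathbb 1_{\{\varphi>0\}}$. The Fourier series of a square wave gives $\Pi_k\chi=\frac2\pi\varphi$.

For a register $f$, the function
$$\eta^{-1}\big(\sigma(\varphi+\eta f)-\sigma(\varphi)\big)$$
is bounded by $\|f\|$ and equals $\chi f$ wherever $|\varphi|>\eta\|f\|$. As $\eta\to0$, it converges to $\chi f$ in $L^1$, uniformly over bounded sets of $f$. The mean and $\Pi_k$ are bounded from $L^1$ to $C(\mathbb T^d)$. The first two claims now follow from
$$\langle\chi\,\Pi_kv,1\rangle=\tfrac2\pi\langle v,\varphi\rangle,\qquad \Pi_k(\chi b)=\tfrac2\pi b\,\varphi.$$

Let $z=\max\{b,z_0\}$, and use the second operation to form $z\cos(2\pi x_1)$. The distribution of $|\cos(2\pi x_1)|$ has density $2/(\pi\sqrt{1-y^2})$ on $[0,1)$. For $0<\eta<z_0$, we therefore have
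$$
\frac\pi{\eta^2}\big\langle\sigma(\eta-|z\cos2\pi x_1|),1\big\rangle=\frac2{\eta^2}\int_0^{\eta/z}\frac{\eta-zy}{\sqrt{1-y^2}}\,dy.
$$
This tends to $1/z$ as $\eta\to0$, uniformly for $z\ge z_0$.

Finally,
$$\frac1{2\eta^2}\Big(\frac1{1+\eta b}+\frac1{1-\eta b}-2\Big)\longrightarrow b^2$$
uniformly for bounded $b$, and $4bb'=(b+b')^2-(b-b')^2$. ∎

The next lemma provides arbitrarily many independent storage locations at bounded cost.

**Lemma E.2.** *For every integer $M\ge2$ there is $\alpha\in(-\frac13,\frac13)$ such that the zeros of*
$$\zeta(t)=\cos(2\pi Mt)-\alpha(2+\cos2\pi t)$$
*in $\mathbb R/\mathbb Z$ are exactly $\pm t_1,\dots,\pm t_M$, where $1,t_1,\dots,t_M$ are linearly independent over $\mathbb Q$.*

*Proof.* On $[0,\pi]$, consider $\psi(\vartheta)=\cos(M\vartheta)/(2+\cos\vartheta)$. In the variable $y=\cos\vartheta$, this is $T_M(y)/(y+2)$, where $T_M$ is the Chebyshev polynomial.

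The numerator of the derivative in $y$ has degree $M$. By Rolle's theorem, it has a root between any two consecutive zeros of $T_M$. It also has a root in $(-\infty,-2)$, because $|T_M(y)/(y+2)|$ is positive there and tends to infinity at both ends. These are all its roots.

It follows that the critical points of $\psi$ are $0=s_0<s_1<\dots<s_M=\pi$, and that they interlace its $M$ zeros. The values $m_j=\psi(s_j)$ alternate in sign, and $|m_j|$ is the maximum of $|\psi|$ on
$$I_j=[(j-\tfrac12)\pi/M,\ (j+\tfrac12)\pi/M]\cap[0,\pi].$$
For $j\le M-2$, the point $s_j+\pi/M$ lies in $I_{j+1}$. At this point the numerator of $|\psi|$ is the same as at $s_j$ and the denominator is smaller. Also, $|\psi|<1$ on $[0,\pi)$. Hence
$$\tfrac13=|m_0|<|m_1|<\dots<|m_M|=1.$$

For $1\le j\le M$, let $\vartheta_j(\alpha)$ be the inverse of $\psi$ on $(s_{j-1},s_j)$. It is real analytic for $|\alpha|<|m_{j-1}|$. For $|\alpha|<\frac13$, these are all the solutions of $\psi=\alpha$.

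Suppose that a nontrivial combination $\sum_in_i\vartheta_i$ is constant near $0$, and let $j$ be the least index with $n_j\ne0$. By analyticity, the combination is constant for $|\alpha|<|m_{j-1}|$. As $\alpha\to m_{j-1}$ from within this interval, $|\vartheta_j'|\to\infty$, because $\psi'(s_{j-1})=0$. Every $\vartheta_i$ with $i>j$ is analytic at $m_{j-1}$, which is a contradiction.

Thus each nontrivial integer relation among $\pi,\vartheta_1(\alpha),\dots,\vartheta_M(\alpha)$ holds for at most countably many $\alpha\in(-\frac13,\frac13)$. Choose $\alpha$ satisfying none of them, and set $t_j=\vartheta_j(\alpha)/(2\pi)$. ∎

### E.2 Detailed proof of Theorem 2.3

Constants may now depend on $d$ and $s$. Steps 1–3 give the upper bound, and Step 4 gives the lower bound.

**Step 1: Choose coordinates.** Fix $\varepsilon\in(0,1)$. By Jackson's theorem, the tensor de la Vallée Poussin mean of order $m$ approximates every $f\in\mathcal B$ within $Cm^{-s}$; see [15]. It involves $(4m-1)^d$ waves. Hence there are $J=\mathcal O(\varepsilon^{-d/s})$ waves $\varphi_i$ and numbers $\lambda_i\in[0,2]$ such that
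$$\Big\|f-\sum_{i=1}^J\lambda_i\langle f,\varphi_i\rangle\varphi_i\Big\|\le\varepsilon\quad\text{for all }f\in\mathcal B.\tag{5}$$
Put $\delta=\varepsilon/J$, and let $u_1,\dots,u_M\in\mathcal B$ be a $\delta$-net with $M\ge2$.

**Step 2: Store the table.** Take $\zeta$ and $t_1,\dots,t_M$ from Lemma E.2. By Kronecker's theorem, the positive integer multiples of $(t_1,\dots,t_M)$ are dense in $\mathbb T^M$. The numbers $\langle u_j,\varphi_i\rangle$ and $\langle G(u_j),\varphi_i\rangle$ lie in $[-1,1]$. We can therefore choose positive integers $k_i,k_i'$ such that, for every $j$, the inequalities
$$
|\cos(2\pi k_it)-\langle u_j,\varphi_i\rangle|<\delta,\qquad|\cos(2\pi k_i't)-\langle G(u_j),\varphi_i\rangle|<\delta\qquad(1\le i\le J)\tag{6}
$$
hold at $t=\pm t_j$. By continuity and compactness, there is $\eta_0>0$ such that every $t$ with $|\zeta(t)|<\eta_0$ satisfies (6) for some $j$.

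**Step 3: Search the table.** Write $t=x_1$ and define
$$
\Delta_u(t)=\max_{i\le J}|\langle u,\varphi_i\rangle-\cos(2\pi k_it)|,\qquad \mu_u(t)=\sigma\big(\min\{\eta_0-|\zeta(t)|,\ 3\delta-\Delta_u(t)\}\big).
$$
If $\|u-u_j\|\le\delta$, then $\Delta_u(t_j)<2\delta$ and so $\mu_u(t_j)>0$. The continuous functional $u\mapsto\langle\mu_u,1\rangle$ is thus bounded below on the compact set $\mathcal B$ by some $z_0>0$. Set
$$
\Phi(u)=\sum_{i=1}^J\lambda_i\,\frac{\langle\mu_u,\cos(2\pi k_i'x_1)\rangle}{\max\{\langle\mu_u,1\rangle,z_0\}}\,\varphi_i.
$$
The maximum defining $\Delta_u$ and this sum can be accumulated one term at a time. By Lemma E.1, $\Phi$ has cost $\mathcal O(J)$ with $\mathcal O(1)$ registers.

For $u\in\mathcal B$, the function $\Phi(u)$ is the average of
$$f_t=\sum_i\lambda_i\cos(2\pi k_i't)\varphi_i$$
with respect to the probability density proportional to $\mu_u(t)$. Suppose that $\mu_u(t)>0$, and choose $j$ satisfying (6) at $t$. Then $|\langle u-u_j,\varphi_i\rangle|<4\delta$ for all $i$, so (5) gives
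$$\|u-u_j\|\le2\varepsilon+8J\delta=10\varepsilon.$$
Also, (5) and (6) give $\|f_t-G(u_j)\|\le\varepsilon+2J\delta=3\varepsilon$. Hence $\|f_t-G(u)\|\le13\varepsilon$, and averaging yields $\|\Phi(u)-G(u)\|\le13\varepsilon$.

By the definition of cost, an FNO of size $\mathcal O(\varepsilon^{-d/s})$ approximates $\Phi$ within $\varepsilon$ on $\mathcal B$. This proves the upper bound for large $n$. For the remaining $n$, use the zero operator and enlarge $C$.

**Step 4: Prove the lower bound.** Let $G(u)(x)=u(x+e_1/2)$, which is an isometry of $\mathcal B$. Let $\Psi$ have size at most $n$.

Each nonzero entry of a matrix $R_{\ell,k}$ reads one complex Fourier coefficient of one channel of $v_{\ell-1}$. Collect these coefficients into a continuous map $\mathcal E:C(\mathbb T^d)\to\mathbb R^{2n}$, padding with zeros if necessary. By induction over the layers, $\Psi(u)(x)$ is determined by $x$, $u(x)$, and $\mathcal E(u)$.

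Let $m=\lfloor(2n)^{1/d}\rfloor+1$. Fix a smooth function $\phi\ge0$ on $\mathbb R^d$ with maximum $1$ and compact support in $(0,1)^d$. For $\xi\in[-1,1]^{m^d}$, define
$$u_\xi(x)=c_0m^{-s}\sum_{z\in\{0,\dots,m-1\}^d}\xi_z\,\phi(2mx-z)\quad\text{on }[0,1)^d.$$
The summands have disjoint supports in $(0,\frac12)^d$. By scaling, $u_\xi\in\mathcal B$ for a sufficiently small $c_0=c_0(d,s)>0$.

Since $2n\le m^d-1$, the Borsuk–Ulam theorem gives $\xi$ with $|\xi|_\infty=1$ and $\mathcal E(u_\xi)=\mathcal E(-u_\xi)$. Choose $x$ with $|u_\xi(x+e_1/2)|=c_0m^{-s}$. Then $u_\xi(x)=0$, and therefore
$$\Psi(u_\xi)(x)=\Psi(-u_\xi)(x).$$
The two target values at $x$ differ by $2c_0m^{-s}$. One of the two errors is thus at least $c_0m^{-s}\ge c\,n^{-s/d}$, which completes the proof. ∎
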